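# Optimal stopping of a random walk on the integers is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discounted optimal stopping problem for a random walk on the integers with finitely many possible jumps and rational data. For every fixed rational discount factor in (0,1), we prove that no algorithm, given the jump law and the reward, can always name an optimal action at the origin. This holds for rewards that take three values and are periodic except at two points. If a periodic reward is changed at finitely many points, all in the same direction, then state elimination gives an exact solution, so two points is the least possible number. The same construction shows that it is undecidable whether the optimal termination probability of a one-counter Markov decision process exceeds 1/2. The negative results concern exact solutions; the values can be approximated to any accuracy.

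**Key words:** optimal stopping, random walk, elimination algorithm, undecidability, one-counter Markov decision process

## 1 Introduction

Random walks on the line are the standard source of explicitly solvable optimal stopping problems (OSP). Darling, Liggett and Taylor (1972) treated the reward $x^+$, and Novikov and Shiryaev (2005) its integer powers. Lin and Yao (2019) and Christensen and Irle (2019) gave general conditions under which a threshold rule is optimal. Beyond such conditions one turns to algorithms.

The Elimination algorithm of Sonin (1999) was proposed for Markov chains with a countable state space. It removes states at which stopping is known to be a mistake and corrects the transition probabilities of the others. On a finite chain it terminates with the exact answer. Sonin also solved two problems for a nearest-neighbour walk on $\mathbb Z$, by removing a whole half-line in one step and then finitely many further states. A related forward algorithm for countable chains is analysed by Miclo and Villeneuve (2021).

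This suggests a general question. If the walk has bounded jumps and the reward repeats itself outside a finite interval, can the two infinite tails be disposed of, by elimination or by any other method, so that the problem is solved exactly?

We show that the answer is no. Theorem 1 constructs, from any computer program, a discounted walk and a reward with values in $\{0,b,1\}$, periodic except at two points. At the origin, continuing is strictly better if the program accepts, and stopping is strictly better if it rejects. Hence no algorithm can always choose an optimal action, even if it may break ties as it likes. The jump law and the period are part of the input, while the discount factor is fixed. Theorem 2 shows that one exceptional point is not enough for this, and that the difficulty disappears if the underlying periodic problem has no ties.

The closest earlier work concerns one-counter Markov decision processes, which are controlled quasi-birth-and-death chains. They were introduced by Brázdil, Brožek, Etessami, Kučera and Wojtczak (2010). Brázdil, Brožek, Etessami and Kučera (2013) showed that the optimal probability of reaching counter value zero can be approximated. Whether it can be compared exactly with a rational number has, to our knowledge, remained open. The strongest lower bound we know is due to Piribauer and Baier (2024): the comparison is at least as hard as the Positivity problem for linear recurrences, whose decidability is unknown. Undecidability was known when the counter is replaced by a stack (Etessami and Yannakakis (2015)), and for the stability of constrained walks in many dimensions (Gamarnik (2002)). Theorem 3 settles the one-counter problem.

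We borrow three ideas. Piribauer and Baier write linear recurrences into small differences of values and sum them over the counter with geometric weights. Minsky (1967) and Conway (1972) store the counters of a machine in the prime exponents of one integer. Siegelmann and Sontag (1995) compute with piecewise linear recursions.

The simulations by piecewise linear recursions use weights of both signs. In an OSP the weights are probabilities, and the only nonlinear operation is the maximum with a prescribed reward, so a computed quantity cannot be negated. Our main new device avoids negation. The configuration of the machine is stored in the *position* of a single pulse. Four recursions with nonnegative weights move the pulse from $t$ to $\alpha t$ exactly and then return to zero by themselves.

Section 2 states the basic Lemma 1. Section 3 fixes the stopping problem. Theorem 1 is derived from Lemma 1 in Section 4, and the lemma is proved in Section 5. Section 6 contains Theorem 2, and Section 7 treats one-counter processes.

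## 2 Rectified linear recursions

A *machine* $\mathcal M$ has two counters with values in $\{0,1,2,\ldots\}$, both initially zero, and a finite list of instructions. Two instructions, *accept* and *reject*, end the computation. Each of the others has one of two forms:

- increase a given counter and go to a given instruction;
- if a given counter is zero, go to one instruction, and otherwise decrease it and go to another.

We assume that the initial instruction does not end the computation. Put $\chi(\mathcal M)=1$, $-1$ or $0$ according as $\mathcal M$ accepts, rejects or runs forever.

These machines simulate Turing machines (Minsky (1967)). Two standard facts follow (see Rogers (1967)). The set of accepting machines is $\Sigma^0_1$-complete. Also, the accepting and the rejecting machines are *recursively inseparable*: no algorithm that halts on every machine answers "yes" on all accepting machines and "no" on all rejecting ones.

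Let $J$ be a set of indices, which we call *rectified*. Put $\sigma_i(y)=y^+=\max(y,0)$ for $i\in J$, and $\sigma_i(y)=y$ otherwise.

**Lemma 1.** *From a machine $\mathcal M$ one can compute*

- *a finite set $I_0$ with four distinguished elements $\oplus,\ominus,\mathrm{acc},\mathrm{out}$,*
- *a set $J\subset I_0$ that contains $\mathrm{acc}$ and none of the other three, and*
- *a matrix $A(\xi)$ indexed by $I_0$, with zero rows $\oplus$ and $\ominus$, whose entries are polynomials in $\xi$ with nonnegative rational coefficients,*

*with the following property. Let $0<\xi<1$. Put $x_\oplus(0)=1$, $x_\ominus(0)=-1$, $x_i(0)=0$ for the other $i$, and*

$$x_i(n+1)=\sigma_i\Big(\sum_j A_{ij}(\xi)\,x_j(n)\Big),\qquad n\ge0. \tag{1}$$

*Then*

*(a) $x_{\rm acc}(n)>0$ for some $n$ if and only if $\mathcal M$ accepts;*

*(b) the series $\sum_n \xi^{15n}x_{\rm out}(n)$ converges and has sign $\chi(\mathcal M)$.*

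The proof is postponed to Section 5. Here we put the lemma in a form that has small weights and in which the series in (b) is one of the unknowns.

Add two indices, $\mathrm{sum}$ (not rectified) and $\mathrm{ask}$ (rectified), and call the elements of $I=I_0\cup\{\mathrm{sum},\mathrm{ask}\}$ *types*. Put $\delta_i=-1$ for $i\in I_0$, and $\delta_i=1$ for the two new types.

**Lemma 2.** *For every rational $c\in(0,1)$ one can compute rational weights $c_{ij}\ge0$, $i,j\in I$, with $\sum_jc_{ij}\le c$, for which there is a function $X:\mathbb Z\times I\to[-1,1]$ with these properties.*

*(a) $X(0,\oplus)=1$ and $X(0,\ominus)=-1$. At every other point,*

$$X(n,i)=\sigma_i\Big(\sum_j c_{ij}X(n+\delta_i,j)\Big). \tag{2}$$

*(b) $X(n,i)=0$ for $n<0$ and $i\in I_0$.*

*(c) $X(0,\mathrm{sum})$ has sign $\chi(\mathcal M)$.*

*The rows $\oplus$ and $\ominus$ of the weights are zero. A row in $I_0$ has nonzero weights only in $I_0$. The only nonzero weight in row $\mathrm{ask}$ is $c_{\rm ask,sum}$.*

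*Proof:* Choose a rational $\lambda>0$ such that the row sums of $\lambda A(1)$ are at most $c$. Then choose a rational $\xi\in(0,1)$ with $\nu=\xi^{15}/\lambda\le c/2$. Put $c_{ij}=\lambda A_{ij}(\xi)$ on $I_0$, and

$$c_{\rm sum,sum}=c_{\rm sum,out}=c_{\rm ask,sum}=\nu .$$

All other weights are zero. Since $A(\xi)\le A(1)$, the row sums are at most $c$.

For $i\in I_0$, let $X(n,i)=\lambda^nx_i(n)$ if $n\ge0$, and $X(n,i)=0$ if $n<0$. Further, let

$$X(n,\mathrm{sum})=\sum_{m>n}\nu^{m-n}X(m,\mathrm{out}),\qquad X(n,\mathrm{ask})=\big(\nu X(n+1,\mathrm{sum})\big)^+ .$$

Equation (2) follows from (1) and the positive homogeneity of $\sigma_i$. The bound $|X|\le1$ follows from the bound on the row sums and from $\nu\le 1/2$. Finally $X(0,\mathrm{sum})=\sum_m\xi^{15m}x_{\rm out}(m)$, which gives (c). ∎

## 3 The optimal stopping problem for a random walk

Let $(Z_n)$ be a random walk on $\mathbb Z$ whose jump law $\mu$ has finite support and rational probabilities. Let $\rho\in(0,1)$ be a rational discount factor. The rewards we consider have the form

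$$g=g_0+\Delta\ge0, \tag{3}$$

where $g_0\ge0$ is periodic, $\Delta$ has finite support, and both take rational values. An *instance* is given by $\mu$, one period of $g_0$, and the nonzero values of $\Delta$ with their locations.

The value function is $v(x)=\sup_\tau E_x\rho^\tau g(Z_\tau)$, where $\tau=\infty$ earns zero. Write $Tf(x)=\sum_y\mu(y)f(x+y)$. We use the standard theory of discounted problems (Puterman (1994)). The function $v$ is the unique bounded solution of the Bellman equation

$$v=\max(g,\rho Tv). \tag{4}$$

Put

$$d(x)=\rho Tv(x)-g(x).$$

Stopping is an optimal action at $x$ exactly when $d(x)\le0$, and continuing is optimal exactly when $d(x)\ge0$. If $d(x)=0$ we call $x$ a *tie*. We call $S$ an *optimal stopping set* if its hitting time is optimal from every starting point. This happens exactly when $\{d<0\}\subseteq S\subseteq\{d\le0\}$.

Value iteration starts from $g$ and applies the right side of (4) repeatedly. After $n$ steps its value at $x$ is a rational number obtained by a finite computation. These numbers increase to $v(x)$, with error at most $\rho^n\max g$. Thus $v(x)$ can be approximated to any accuracy, and the inequality $v(x)>g(x)$, when true, is verified after finitely many steps.

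## 4 The undecidability theorem

We prove the main theorem assuming Lemma 1.

**Theorem 1.** *Fix a rational $\rho\in(0,1)$. From a machine $\mathcal M$ one can compute a jump law $\mu$, a rational $b\in(0,1)$, and a reward $g:\mathbb Z\to\{0,b,1\}$ that differs from a periodic function at two points, such that $d(0)$ has sign $\chi(\mathcal M)$. Consequently, for instances of this kind:*

*(i) no algorithm halts on every instance and names an optimal action at $0$;*

*(ii) the question whether $v(0)=g(0)$ is undecidable, and in fact $\Pi_1^0$-complete.*

*Proof:* Put

$$c=\frac{\rho}{4(|I|+2)},\qquad b=\frac{\rho-c}{1-c},$$

so that $b=\rho-c(1-b)$. Take the weights and the function $X$ of Lemma 2 for this $c$.

*Adjusting the weights.* Multiply every weight $c_{i\oplus}$ by $c$. Define $Y=cX$, except that $Y(0,\oplus)=1$. With the new weights, $Y$ satisfies (2) away from $(0,\oplus)$ and $(0,\ominus)$. Also $Y(0,\ominus)=-c$ and $-c\le Y\le1$.

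Add one more type, $\mathrm{nil}$, which is not rectified, with $\delta_{\rm nil}=-1$ and $Y(n,\mathrm{nil})=0$. The only nonzero weight in its row will be $c_{\rm nil,nil}$. Choose the weights $c_{i,\rm nil}\ge0$ so that the row sums $C_i=\sum_jc_{ij}$ satisfy

$$C_i=c\quad(i\ne\ominus),\qquad C_\ominus=2c .$$

This does not affect (2).

*The walk.* Assign distinct numbers $\varphi(i,e)\in\{2,4,8,\ldots\}$ to the pairs consisting of a type $i$ and a parity $e\in\{0,1\}$. Let $M=4\max\varphi$. The points

$$\langle n,i\rangle=Mn+\varphi(i,n\bmod 2),\qquad n\in\mathbb Z,$$

are distinct and even. We call them *live*. For each triple $(i,j,e)$ with $c_{ij}>0$, give probability $c_{ij}/\rho$ to the jump

$$M\delta_i+\varphi(j,1-e)-\varphi(i,e).$$

These probabilities add up to $2(|I|+2)c/\rho=1/2$. Give the remaining $1/2$ to the jump $+1$.

Consider a live point $\langle n,i'\rangle$, with $e'=n\bmod2$. The jump $+1$ leads to an odd point, which is not live. If the jump $(i,j,e)$ leads to a live point, then for some pair $(l,e'')$

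$$\varphi(i',e')+\varphi(j,1-e)\equiv\varphi(i,e)+\varphi(l,e'')\pmod M .$$

Both sides lie between $0$ and $M$, so they are equal. A sum of two powers of two determines its summands, and $(j,1-e)\ne(i,e)$. Hence $(i',e')=(i,e)$. Conversely, in that case the jump leads to $\langle n+\delta_i,j\rangle$.

So from $\langle n,i\rangle$ the walk moves to $\langle n+\delta_i,j\rangle$ with probability $c_{ij}/\rho$, and otherwise to a point that is not live.

*The reward.* Let $g_0=1$ at points that are not live. Let $g_0=b$ at live points whose type is rectified, $\oplus$ or $\ominus$. Let $g_0=0$ at the other live points. This function has period $2M$. Let $g=g_0$, except that

$$g(\langle0,\oplus\rangle)=1,\qquad g(\langle0,\ominus\rangle)=0 .$$

*The value function.* Define $V=1$ at points that are not live, and

$$V(\langle n,i\rangle)=b+(1-b)Y(n,i).$$

Since $b-(1-b)c=\rho-2c(1-b)\ge0$, we have $0\le V\le1$. In particular (4) holds wherever $g=1$. At a live point,

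$$\begin{aligned}\rho TV(\langle n,i\rangle)&=\rho-(1-b)\sum_jc_{ij}\big(1-Y(n+\delta_i,j)\big)\\&=b+(1-b)\Big(\sum_jc_{ij}Y(n+\delta_i,j)-(C_i-c)\Big).\end{aligned} \tag{5}$$

We check (4) at the live points.

- If $i$ is rectified, the reward is $b$, and (4) is the same as (2).
- If $i$ is not rectified and $i\ne\oplus,\ominus$, the reward is $0$. Here $V=\rho TV$ by (2), and $\rho TV\ge0$.
- If $i=\oplus$ and $n\ne0$, then $V$, $g$ and $\rho TV$ all equal $b$. If $n=0$, then $g=1$.
- If $i=\ominus$, then $\rho TV=b-(1-b)c$. For $n\ne0$ the maximum in (4) is $b$. For $n=0$ it is $b-(1-b)c$. Both agree with $V$.

Thus $V=v$. By (5),

$$d(\langle-1,\mathrm{ask}\rangle)=(1-b)\,c\,c_{\rm ask,sum}\,X(0,\mathrm{sum}),$$

which has sign $\chi(\mathcal M)$. Translate the reward so that this point becomes the origin.

An algorithm as in (i) would answer "continue" for every accepting machine and "stop" for every rejecting one. This contradicts recursive inseparability. For (ii), $v(0)>g(0)$ holds exactly when $\mathcal M$ accepts, and by Section 3 the instances with $v(0)>g(0)$ form a recursively enumerable set. Theorem 1 is proved. ∎

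*Remark 1:* The probability $1/2$ given to the jump $+1$ may be spread over any odd jumps without changing the proof. In particular, the walk can be chosen irreducible and with mean zero.

*Remark 2:* Theorem 1 is about algorithms that take the instance as input. It does not assert that the stopping set of one fixed instance is noncomputable.

The phenomenon is already visible in finite chains, if the horizon is allowed to vary. Let $P$ be a finite stochastic matrix, $g$ a reward for stopping, and $f$ a reward paid when the horizon is reached. Without discounting, the values for horizon $n$ satisfy $v_0=f$ and $v_{n+1}=\max(g,Pv_n)$.

**Corollary 1.** *Given a rational finite stochastic matrix $P$, rewards $g$ and $f$ with values in $\{0,\frac12,1\}$, and a state $x$, it is undecidable whether stopping at $x$ is optimal for every horizon $n\ge1$.*

*Proof:* Take $\xi=1/2$ in Lemma 1, and a rational $\lambda>0$ such that $\lambda A(\xi)$ is substochastic. Complete this matrix to a stochastic one by an absorbing state with $f=g=1/2$. On $I_0$ put $f(i)=(1+x_i(0))/2$. Put $g=1/2$ on $J$ and $g=0$ on $I_0\setminus J$.

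Since $|\lambda^nx_i(n)|\le1$, induction gives $v_n(i)=(1+\lambda^nx_i(n))/2$. By Lemma 1(a), $v_n(\mathrm{acc})=g(\mathrm{acc})$ for all $n\ge1$ exactly when $\mathcal M$ does not accept. ∎

## 5 The proof of Lemma 1

A *signal* is a sequence indexed by $k=0,1,2,\ldots$ that vanishes at $k=0$. Its defining equation holds for $k\ge1$. For a set $E$ of positive integers, the *pulse train on $E$* is the signal equal to $k$ on $E$ and to $0$ elsewhere. We write $[\,\cdot\,]$ for an indicator.

We use an elementary property of Lindley's (1952) recursion $\ell(k)=(\ell(k-1)+y(k))^+$. Suppose that $\ell(k_0)=0$, and that the increments $y(k_0+1),\ldots,y(k_1)$ are first nonnegative and then nonpositive. Then

$$\ell(k)=\big(y(k_0+1)+\cdots+y(k)\big)^+,\qquad k_0\le k\le k_1. \tag{6}$$

### 5.1 Multiplying the time of a pulse

Fix a rational $\alpha\in(5/4,5/2]$ and put

$$\eta=\frac{4\alpha}5,\qquad \beta=\frac{5(\eta+1)}{4(3-\eta)},\qquad a=\frac{5\beta}{5-\beta},\qquad D=\frac{\beta-1}{5-\beta},\qquad \kappa=\frac{3\eta^2(3-\eta)}{(1+D)(\eta-1)^3}.$$

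Then $1<\eta\le2$, $\;5/4<\beta\le15/4$, $\;5/3<a\le15$ and $D>1/15$. Let

$$r(k)=\Big(D\big(k^2-k+\tfrac13\big)-\tfrac16\Big)^+ .$$

The expression inside the positive part is positive for $k\ge3$.

An *$\alpha$-multiplier* with input $p$ and output $o$ consists of four signals:

$$\begin{aligned}
u(k)&=\big(u(k-1)+a\,p(k-1)-1\big)^+,\\
w(k)&=\big(w(k-1)+u(k)-(k-1)\big)^+,\\
h(k)&=\big(h(k-1)+\tfrac12w(k)+\tfrac12w(k-1)-r(k)\big)^+,\\
o(k)&=\big(\kappa h(k)-k^3+k\big)^+ .
\end{aligned} \tag{7}$$

Every signal enters with a nonnegative coefficient. Only prescribed functions of $k$ are subtracted.

**Proposition 1.** *Let $E$ be a set of positive multiples of $8$ such that $\alpha E\subset\mathbb Z$ and consecutive elements of $E$ have ratio at least $16$. If $p$ is the pulse train on $E$, then $o$ is the pulse train on $\alpha E$.*

*Proof:* Up to and including the first element of $E$, all four signals vanish. Suppose that $t\in E$ and $u(t)=w(t)=h(t)=0$. We follow the signals up to and including the next element of $E$, or forever if there is none. The next pulse has no effect during this period.

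*The signals $u$ and $w$.* For $k>t$ we have $u(k)=((a+1)t-k)^+$. So the increments of $w$ are decreasing in $k$, and they equal $(a+1)t-(2k-1)$ for $t<k\le(a+1)t$. In that range their partial sums are

$$(a+1)t(k-t)-(k^2-t^2)=(k-t)(at-k).$$

This is nonpositive from $k=at$ on, and the later increments are negative. By (6),

$$w(k)=\big((k-t)(at-k)\big)^+,\qquad k\ge t .$$

*The signal $h$.* Put $s=5t/4$, which is an integer. The definitions of $a$ and $D$ give the factorization

$$q(x):=(x-t)(at-x)-Dx^2=(1+D)(x-s)(\beta t-x).$$

For $t<k\le at$, the increment of $h$ is

$$\tfrac12w(k)+\tfrac12w(k-1)-r(k)=\int_{k-1}^kq(x)\,dx .$$

Indeed, the integral of $(x-t)(at-x)$ over a unit interval exceeds its trapezoidal approximation by $1/6$, and $\int_{k-1}^kx^2dx=k^2-k+\frac13$.

The polynomial $q$ is nonpositive on $[t,s]$, nonnegative on $[s,\beta t]$, and nonpositive afterwards. Hence $h(k)=0$ for $t\le k\le s$. By (6), $h(k)=H(k)^+$ for $s\le k\le at$, where

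$$H(k)=\int_s^kq(x)\,dx=\frac{1+D}6\,(k-s)^2(3\beta t-s-2k).$$

We have $H(k)\le0$ for $k\ge k_*=(12\beta-5)t/8$, and

$$at-k_*=\frac{12\beta^2-25\beta+25}{8(5-\beta)}\,t\ge\frac5{12}\,t>1 .$$

So $h$ vanishes at the last integer not exceeding $at$. For $k>at$ we have $k\ge9$, $w(k)=0$ and $w(k-1)\le k$, while

$$r(k)\ge\frac{k^2-k}{15}-\frac16\ge\frac k2 .$$

Thus the later increments are nonpositive, and $h(k)=H(k)^+$ for all $k\ge s$. In particular $u$, $w$ and $h$ all vanish from time $16t$ on. So they vanish at the next element of $E$, and the argument can be repeated there.

*The output.* Since $\beta t=s(\eta+1)/(3-\eta)$, we have

$$\kappa H(k)=\frac{\eta^2}{(\eta-1)^3}\,(k-s)^2\big(2\eta s-(3-\eta)k\big).$$

Expanding both sides verifies the identity

$$k^3-\kappa H(k)=\frac{(k-\eta s)^2\,\big((3\eta-1)k-2\eta s\big)}{(\eta-1)^3}. \tag{8}$$

Here $\eta s=\alpha t$ is an integer. At $k=\alpha t$ the right side vanishes. So $\kappa h(k)=k^3$ and $o(k)=k$.

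At any other integer $k\ge s$, the first factor in the numerator is at least $1$ and the second is at least $(\eta-1)k$. Since $\eta-1\le1$, the right side of (8) is at least $k$. Hence $\kappa h(k)\le k^3-k$ and $o(k)=0$. For $t<k<s$ we have $h(k)=0$, so $o(k)=0$ there too. ∎

### 5.2 Simulating a machine

We split the nonhalting instructions into *branches*. An increment has one branch. A conditional instruction has a zero branch and a decrement branch. Each branch $B$ leads to a definite next instruction. We give it a factor $\alpha_B$ and a set $G_B$ of admissible integers.

| Branch | $\alpha_B$ | $G_B$ |
|---|---|---|
| increase counter 1 | $3/2$ | all integers |
| decrease counter 1 | $4/3$ | multiples of 3 |
| counter 1 is zero | $2$ | nonmultiples of 3 |
| increase counter 2 | $5/2$ | all integers |
| decrease counter 2 | $8/5$ | multiples of 5 |
| counter 2 is zero | $2$ | nonmultiples of 5 |

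Put $m_B=16\alpha_B$. Then $m_B>16$, and $15m_B$ is an integer.

Let $\ell_0,\ell_1,\ldots$ be the instructions visited by $\mathcal M$, and let $B_j$ be the branch taken at $\ell_j$. Define

$$t_0=8,\qquad t_{j+1}=m_{B_j}t_j .$$

By induction, $t_j$ is an integer divisible by $8$, and its exponents of $3$ and $5$ are the two counter values after $j$ steps. So $B_j$ is the unique branch $B$ of $\ell_j$ with $t_j\in G_B$.

For each branch $B$, connect five new multipliers in series, with factors $2,2,2,2,\alpha_B$. Call the input of the first one $Q_B$, and the output of the last one $O_B$. For each instruction $\ell$, and each branch $B$ of $\ell$, impose

$$\begin{aligned}
P_\ell(k)&=\Big(\sum_{B'\text{ leading to }\ell}O_{B'}(k)+8\,[\ell=\ell_0]\,[k=8]\Big)^+,\\
Q_B(k)&=\big(P_\ell(k)-k\,[k\notin G_B]\big)^+ .
\end{aligned} \tag{9}$$

Finally, for a parameter $\theta\in(0,1)$, put

$$\begin{aligned}
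R_B(k)&=\big(Q_B(k)-k+1-\theta^{(m_B-1)k}\big)^+,\\
U(k)&=\sum_BR_B(k)+P_{\rm accept}(k)-[k=8].
\end{aligned} \tag{10}$$

List all these signals as $z_1,\ldots,z_N$: first all the signals $u$, then all $w$, $h$, $o$, $P$, $Q$, $R$, and last $U$. The number $N$ does not depend on $\theta$, and $N>4$. Equations (7), (9) and (10) have the form

$$z_i(k)=\sigma_i\Big(f_i(k)+\sum_{j<i}a_{ij}z_j(k)+\sum_jb_{ij}z_j(k-1)\Big), \tag{11}$$

with rational $a_{ij},b_{ij}\ge0$ and prescribed sequences $f_i$. All indices except $N$ are rectified. In particular, the equations have exactly one solution.

**Proposition 2.** *The signal $P_\ell$ is the pulse train on $\{t_j:\ell_j=\ell\}$. The series $\sum_k\theta^kU(k)$ converges and has sign $\chi(\mathcal M)$.*

*Proof:* We exhibit a solution of the equations. Let $P_\ell$ be the stated train, and let $Q_B$ be the train on $E_B=\{t_j:B_j=B\}$. The five multipliers of $B$ then receive, in turn, the trains on $E_B$, $2E_B$, $4E_B$, $8E_B$ and $16E_B$.

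Proposition 1 applies to each of them. All the times are multiples of $8$, consecutive ones have ratio greater than $16$, and $m_BE_B\subset\mathbb Z$. Thus $O_B$ is the train on $\{t_{j+1}:B_j=B\}$, and (9) holds. By uniqueness, these are the signals.

It follows that $R_B(k)=1-\theta^{(m_B-1)k}$ for $k\in E_B$, and $R_B(k)=0$ otherwise. So step $j$ of the machine contributes $\theta^{t_j}-\theta^{t_{j+1}}$ to the series, and these contributions telescope.

If $\mathcal M$ runs forever, they add up to $\theta^8$, which is cancelled by the last term of $U$. If $\mathcal M$ halts after $n$ steps, the series equals

$$\big(t_n\,[\mathcal M\text{ accepts}]-1\big)\,\theta^{t_n}.$$

This is positive if $\mathcal M$ accepts and negative if it rejects. ∎

### 5.3 Removing the prescribed sequences

*Proof of Lemma 1:* Take $\theta=\xi^{15N}$. We convert (11) into the form (1) in three steps.

*Step 1: positive delays.* For $k\ge1$ put $\bar z_i(Nk+i)=z_i(k)$ and $F_i(Nk+i)=f_i(k)$. Let both sequences vanish at all other integers. Then, for all $n$,

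$$\bar z_i(n)=\sigma_i\Big(F_i(n)+\sum_{j<i}a_{ij}\,\bar z_j(n-i+j)+\sum_jb_{ij}\,\bar z_j(n-N-i+j)\Big).$$

At $n=Nk+i$ with $k\ge1$ this is (11), and at other $n$ both sides vanish. All delays are now positive.

*Step 2: generating the $F_i$.* Apart from the geometric term in (10), each $f_i$ is independent of $\xi$. For large $k$ it is a polynomial of degree at most three on each residue class modulo $15$. Hence, in an indeterminate $y$, the generating function of $F_i$ is

$$\frac{y^N\,\Pi_i(y)}{(1-y^{15N})^4},$$

where $\Pi_i$ is a computable polynomial with rational coefficients that do not depend on $\xi$. When $z_i=R_B$, there is one additional term,

$$-\frac{\zeta\,y^{N+i}}{1-\zeta y^N},\qquad \zeta=\theta^{m_B-1}.$$

Note that $\zeta$ is a positive integer power of $\xi$.

Introduce the signals $x_\oplus(n)=[n=0]$ and $x_\ominus(n)=-[n=0]$. An unrectified signal obeying

$$\psi(n)=\omega\,\psi(n-L)+\psi'(n-1)$$

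has the generating function of its input $\psi'$ multiplied by $y/(1-\omega y^L)$. Four such signals in series, with $\omega=1$ and $L=15N$, turn $x_\oplus$ into the sequence with generating function $y^4/(1-y^{15N})^4$. A second copy, driven by $x_\ominus$, gives the negative of that sequence.

Since $N>4$, the remaining factor $y^{N-4}\Pi_i(y)$ is a linear combination of positive delays. Take its terms with positive coefficients from the first copy and those with negative coefficients from the second. Then all coefficients used are nonnegative.

For the geometric term, use one signal with $\omega=\zeta$ and $L=N$, driven by $x_\ominus$. Delay it by $N+i-1$ and multiply it by $\zeta$.

*Step 3: unit delays.* Replace each longer delay by a chain of unrectified coordinates, each copying its predecessor.

The result has the form (1). Its dimension does not depend on $\xi$, and its coefficients are polynomials in $\xi$ with nonnegative rational coefficients. Let $\mathrm{acc}$ be the coordinate that carries $P_{\rm accept}$, and let $\mathrm{out}$ be the coordinate $\bar z_N$, which carries $U$. Then (a) follows from Proposition 2. So does (b), because

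$$\sum_n\xi^{15n}\bar z_N(n)=\theta\sum_k\theta^kU(k).$$

Lemma 1 is proved. ∎

*Remark 3:* If $\mathcal M$ runs forever, the instance of Theorem 1 has no optimal stopping set that is eventually periodic on the right. Indeed, some multiplier is then used infinitely often. The points of $\mathbb Z$ that carry its output $o(k)$ for even $k$ form an arithmetic progression. By (5), $d>0$ at the infinitely many pulse times, which are even. On the other hand, $d<0$ whenever $h(k)=0$ and $k\ge2$, and this happens on arbitrarily long runs of the progression.

## 6 A decidability theorem

In Theorem 1 the reward is raised at one point and lowered at another, and the periodic problem has ties. Both features are necessary. Let $v^0$ and $d^0$ denote the functions $v$ and $d$ for the periodic reward $g_0$ in (3).

**Theorem 2.** *Suppose that $\Delta\ge0$, or that $\Delta\le0$, or that $d^0$ has no zeros. Then one can compute an optimal stopping set that agrees with a periodic set outside a finite interval. Each value $v(x)$ is an algebraic number and can be computed exactly. In particular, this holds whenever $g$ differs from a periodic function at no more than one point.*

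*Proof:* The periodic problem is an OSP on the finite set of residues modulo the period. So $v^0$ and $d^0$ are periodic, rational and computable, for instance by the Elimination algorithm.

We may assume $\Delta\not\equiv0$. Let $R\ge1$ bound the sizes of the jumps. Comparing the two rewards under the same stopping time gives

$$|v(x)-v^0(x)|\le\rho^{\operatorname{dist}(x,\operatorname{supp}\Delta)/R}\,\max|\Delta| .$$

Hence we can compute an interval $W\supseteq\operatorname{supp}\Delta$ outside which $d$ has the sign of $d^0$ wherever $d^0\ne0$. At zeros of $d^0$ outside $W$, monotonicity of the value in the reward gives $d\ge0$ if $\Delta\ge0$, and $d\le0$ if $\Delta\le0$.

Put $S_0=\{d^0<0\}$ if $\Delta\ge0$, and $S_0=\{d^0\le0\}$ otherwise. Outside $W$, it is optimal in both problems to stop on $S_0$ and to continue off $S_0$. So outside $W$ the difference $e=v-v^0$ vanishes on $S_0$ and satisfies $e=\rho Te$ off $S_0$.

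We now eliminate the two tails, using the first-passage matrices of Neuts (1981). Cut $\mathbb Z$ into blocks whose common length is a multiple of the period and is at least $R$. Enlarge $W$ to a union of blocks. Let $e_0$ be the vector of values of $e$ on the last block of $W$, and let $e_1,e_2,\ldots$ be those on the blocks to its right. Then

$$e_k=A_{-1}e_{k-1}+A_0e_k+A_1e_{k+1},\qquad k\ge1, \tag{12}$$

where the matrices are nonnegative and rational, and their sum has row sums at most $\rho$. By contraction, (12) has exactly one bounded solution for each $e_0$.

Let $G$ be the discounted matrix of first passage one block to the left, for the walk killed on $S_0$. It is substochastic and satisfies

$$G=A_{-1}+A_0G+A_1G^2 .$$

Any substochastic solution of this equation gives the bounded solution $e_k=G^ke_0$ of (12). So $G$ is the only substochastic solution. It is therefore the unique point satisfying a finite system of rational polynomial equations and inequalities. Its entries are algebraic and can be computed (Tarski (1951)). The left tail is treated in the same way.

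Substitute these expressions for the values outside $W$ into (4) on $W$. We obtain a finite Bellman equation with algebraic coefficients, whose right side is a contraction. Its solution can be found exactly, for example by testing each subset of $W$ as the stopping set. This determines $v$ everywhere. The set that equals $\{v=g\}$ on $W$ and $S_0$ outside $W$ is optimal. ∎

*Remark 4:* The possibility of jumping over points is also essential. Suppose that the walk moves only to neighbouring points and that $g_0\not\equiv0$. At the maxima of $g_0$ we have $d^0<0$, so all sufficiently distant maxima are stopping points for $g$. The walk cannot pass them, and the problem at any given point is finite. If $g_0\equiv0$, then $\Delta\ge0$ and Theorem 2 applies.

## 7 One-counter Markov decision processes

A *one-counter Markov decision process* has finitely many control states, each with finitely many actions. An action is a rational probability distribution on pairs consisting of the next control state and a counter change in $\{-1,0,1\}$. The process *terminates* when the counter reaches zero, in any control state. Let $\operatorname{Val}(k,i)$ be the supremum, over all strategies, of the probability of termination from counter value $k$ and control state $i$.

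**Theorem 3.** *From a machine $\mathcal M$ one can compute a one-counter Markov decision process, with at most two actions per state, and a control state $i$ such that $\operatorname{Val}(1,i)-\frac12$ has sign $\chi(\mathcal M)$. Hence each of the questions $\operatorname{Val}(1,i)>\frac12$ and $\operatorname{Val}(1,i)\ge\frac12$ is undecidable.*

*Proof:* Use Lemma 2 with $c=1/8$, and write $C_i=\sum_jc_{ij}$. The control states are the elements of $I_0$ together with $\mathrm{sum}$, $\mathrm{base}$, $\oplus'$, $\ominus'$ and $\mathrm{trap}$. The trap is absorbing and never changes the counter. In the list below, all unassigned probability leads to the trap with no change of the counter.

- From $\mathrm{base}$: with probability $1/2$, decrease the counter and stay in $\mathrm{base}$.
- From $i\in I_0\setminus\{\oplus,\ominus\}$: with probability $c_{ij}/2$, decrease the counter and go to $j$. With probability $(1-C_i)/2$, decrease it and go to $\mathrm{base}$. If $i$ is rectified, there is a second action: with probability $1/2$, decrease the counter and go to $\mathrm{base}$.
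- From $\mathrm{sum}$: with probability $2c_{\mathrm{sum},j}$, increase the counter and go to $j$. With probability $(1-C_{\rm sum})/2$, decrease it and go to $\mathrm{base}$.
- From $\oplus$ and $\ominus$: with probability $5/8$ and $3/8$ respectively, decrease the counter and go to $\oplus'$ and $\ominus'$.
- From $\oplus'$ and $\ominus'$: with probability $2/5$ and $2/3$ respectively, decrease the counter and go to $\mathrm{base}$.

Every action leads to the trap with probability at least $1/4$. So the optimality equations, with value $1$ at counter zero and value $0$ in the trap at positive counter values, have a unique bounded solution. That solution is $\operatorname{Val}$.

Clearly $\operatorname{Val}(k,\mathrm{base})=2^{-k}$. We claim that, for $k\ge1$ and $i\in I_0\cup\{\mathrm{sum}\}$,

$$\operatorname{Val}(k,i)=2^{-k}\Big(1+\tfrac14X(k-1,i)\Big). \tag{13}$$

For $i=\oplus,\ominus$, direct computation gives $5/8$ and $3/8$ at $k=1$, and $2^{-k}$ for $k\ge2$. This agrees with (13).

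By Lemma 2(b), the right side of (13) equals $1$ when $k=0$ and $i\in I_0$, so it has the correct boundary values. The state $\mathrm{sum}$ is never entered by a decrease. Substituting (13) into the first action of any $i\in I_0\cup\{\mathrm{sum}\}$ other than $\oplus,\ominus$ gives

$$2^{-k}\Big(1+\tfrac14\sum_jc_{ij}X(k-1+\delta_i,j)\Big).$$

The second action, when present, gives $2^{-k}$. Thus the optimality equation is exactly (2), and (13) follows.

In particular $\operatorname{Val}(1,\mathrm{sum})=\frac12+\frac18X(0,\mathrm{sum})$, and Lemma 2(c) gives the stated sign. A decision procedure for either question would separate the accepting machines from the rejecting ones. Theorem 3 is proved. ∎
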